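# A PROOF WITHOUT PERTURBATIONS THAT THE (A,B)-TREE ALGORITHM CAN BE MADE FINITE

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION.

**A)** Let $X=\{0,1,\dots,n\}$ with $n\ge1$, and let real numbers $c_1,\dots,c_n$ and $q_{ij}$ be given. The restricted potential problem asks for the maximum of
$$L(t)=\sum_{i=1}^n c_it_i$$
under the conditions

a) $t_j-t_i\le q_{ij}$ for all $i,j\in X$,

b) $t_0=0$.

The set $Z^0$ of solutions is supposed nonempty throughout.

**B)** Let $\varepsilon_{ij}$ be the least sum of the numbers $q$ along a path from $i$ to $j$. Since a) has a solution, no cycle has negative sum, so that
$$\varepsilon_{ii}=0,\qquad \varepsilon_{ik}\le\varepsilon_{ij}+\varepsilon_{jk}.$$
Replacing $q$ by this *semitension* $\varepsilon$ does not change $Z^0$. For $t\in Z^0$ the *slacks* $s_t(i,j)=\varepsilon_{ij}-(t_j-t_i)$ are nonnegative and satisfy
$$s_t(i,k)\le s_t(i,j)+s_t(j,k).\tag{1}$$
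A pair with zero slack is *tight*. By (1), tightness is transitive.

**C)** The paper [1] solves the problem by exchanging arcs in certain spanning trees, a form of the dual network simplex method. Its main result is that a tree with no improving arc is optimal, and that such a tree can be reached from any initial one in finitely many steps. The difficulty is that a step may change the tree without changing $t$. To overcome it, [1] perturbs $\varepsilon$ twice and follows the perturbed vertices by induction.

The standard remedies also add something to the problem. The lexicographic method [3] perturbs the constraints. Bland [2] numbers them and shows, by comparing two bases, that a cycle of degenerate steps is impossible. Both methods prescribe how ties in the ratio test are broken. Magnanti and Orlin [4] leave these ties free by introducing a parametric objective. The arguments in [5] and [6, Lemma 5] are guided by an improving direction or by an optimal dual solution, and treat optimal and non-optimal vertices separately.

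The proof below needs none of these devices. It attaches to the current tree a weight and two counts, and shows that a suitable step always increases this triple (Lemma 2). The lemma concerns only subsets of a tree. It involves neither $\varepsilon$ nor $t$, so degenerate steps need no separate treatment and ties need no additional rule. Bland's proof, specialized to trees, is also short, and the gain over it is in the number of ingredients rather than in length.

Extremal closed sets of a weighted tree, with progress measured by weight and then by size, go back to the maximum closure algorithm of Lerchs and Grossmann [7]; see also [8]. Comparing two sets through their union and intersection is standard in the theory of minimum cuts. I have not found the selection rule of 4.C, or Lemma 2, in the literature. The definitions of §2 and the algorithm of 4.A come from [1], but no result of that paper or of the other references is assumed.

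## 2. THE (A,B)-MINIMAX POINTS AND THEIR TREES.

**A)** Fix sets $A,B$ with $A\cup B=X$ and $A\cap B=\{0\}$, such that $c_i\ge0$ on $A\setminus\{0\}$ and $c_i\le 0$ on $B\setminus\{0\}$. A point $t\in Z^0$ is *minimax* if no other $u\in Z^0$ has $u\ge t$ on $A$ and $u\le t$ on $B$.

A *tree* is a set of ordered pairs, called arcs, which forms a spanning tree of $X$ when directions are ignored. Connectedness always ignores directions. An *$(A,B)$-tree*, or TAB, is a tree $T\subset B\times A$ with no directed path of length two, all of whose arcs are tight at some $t\in Z^0$. The tree determines $t$, which we call its *potential*. Note that in $B\times A$ the middle node of a directed path of length two can only be $0$.

**B)** The next statement serves only to identify the starting points of the algorithm.

**PROPOSITION 1.** *TABs exist, and their potentials are exactly the minimax vertices of $Z^0$.*

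*Proof.* The potential $t$ of a TAB is a vertex, since tight constraints determine it. Let $u\in Z^0$ have $u\ge t$ on $A$ and $u\le t$ on $B$. For each arc $(i,j)$ of the TAB, the nonnegative numbers $u_j-t_j$ and $t_i-u_i$ add up to $-s_u(i,j)\le0$. Hence $u=t$, and $t$ is minimax.

For any $t\in Z^0$, let $S$ be the set of tight pairs in $B\times A$ other than $(0,0)$. *If $S$ connects $X$, it contains a TAB.* Indeed, if $S$ contains a pair $(0,j)$, delete all pairs $(i,0)$. This preserves connectedness, because $(i,j)\in S$ by transitivity. Any spanning tree of what remains is a TAB.

For existence, put $t_i=\max_{j\in A}(\varepsilon_{0j}-\varepsilon_{ij})$. The triangle inequality gives $t\in Z^0$ and $t_j=\varepsilon_{0j}$ for $j\in A$. Thus $S$ joins $0$ to every other node of $A$, and joins every $i\notin A$ to a maximizing $j\in A$.

Finally, let $t$ be a minimax vertex. For each $v$ there is $v^-\in B$ with $(v^-,v)$ tight; otherwise $t$ could be raised slightly on the set $\{i:(i,v)\text{ is tight}\}\subset A\setminus\{0\}$, which no tight pair enters. Symmetrically, there is $v^+\in A$ with $(v,v^+)$ tight. Take $v^-=v$ if $v\in B$, and $v^+=v$ if $v\in A$. For a tight pair $(v,w)$, each of $(v^-,v)$, $(v^-,w^+)$, $(w,w^+)$ is a loop or belongs to $S$. The tight pairs of a vertex connect $X$, so $S$ does too. ∎

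## 3. THE LINEAR FORM L AND THE BLOCKS OF A TREE.

Set $c_0=-(c_1+\dots+c_n)$, and call $c(Y)=\sum_{i\in Y}c_i$ the *weight* of $Y\subset X$. Then $c(X)=0$, and $L(t)=\sum_{i\in X}c_it_i$ on $Z^0$. The last sum is unchanged when a constant is added to $t$.

Removing an arc $a=(h,k)$ splits a tree into two blocks. The one containing $k$ is the *head block* $H_a$. We say that $a$ is *improving* if $c(H_a)<0$.

**PROPOSITION 2.** *If a TAB $T$ has no improving arc, its potential $t$ maximizes $L$ on $Z^0$.*

*Proof.* For $u\in Z^0$, the function $u-t+\sum_{a\in T}s_u(a)1_{H_a}$ takes equal values at the two ends of every arc of $T$, so it is constant. Therefore
$$L(u)-L(t)=-\sum_{a\in T}s_u(a)\,c(H_a)\le0.\qquad∎$$

## 4. ALGORITHM.

**A)** The procedure of [1] reads as follows in this notation.

0) Begin with any TAB $T$, of potential $t$.

1) If $T$ has no improving arc, stop. Otherwise select an improving arc $a$ and put $H=H_a$.

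2) Compute
$$\lambda=\min\{s_t(i,j): i\in B\cap H,\ j\in A\setminus H\}.$$
Select a minimizing pair $(i,j)$, taking one that does not contain $0$ whenever there is one.

3) Pass to $T'=T-a+(i,j)$ and to $t'=t-\lambda1_H+\text{const}$, the constant being chosen so that $t'_0=0$. Return to 1).

**REMARK.** Let $D$ be the block that does not contain $0$. If $D=H$, the step lowers $t$ on $D$, and $L(1_D)<0$. If $D=X\setminus H$, it raises $t$ on $D$, and $L(1_D)>0$. These are cases I and II of [1].

**B)** We first check that the step can always be carried out.

**LEMMA 1.** *The minimum in 2) is taken over a nonempty set, and $T'$ is a TAB with potential $t'$. Moreover $L(t')=L(t)-\lambda c(H)\ge L(t)$.*

*Proof.* Take any $x\in H$ and $y\notin H$. If $x\notin B$, then $c_x\ge0>c(H)$, so $H\ne\{x\}$. Some arc of $T$ inside $H$ therefore meets $x$, and it has the form $(x',x)$ with $x'\in B$. By (1), replacing $x$ by $x'$ does not increase $s_t(x,y)$. Likewise, if $y\notin A$, then $c_y\le0<c(X\setminus H)$, and $y$ can be replaced by a node of $A\setminus H$.

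Thus $\lambda$ exists and is the least slack of *all* pairs leaving $H$. Only these pairs lose slack in step 3), and each loses $\lambda$. Hence $t'\in Z^0$, and the arcs of the tree $T'$ are tight at $t'$. The formula for $L(t')$ is immediate.

A directed path of length two in $T'$ would have the form $(x,0),(0,y)$ and would contain the new arc. Its other arc is tight at $t$ and lies within one block. So $x\in B\cap H$, $y\in A\setminus H$, and $s_t(x,y)\le\lambda$ by (1). Then $(x,y)$ is a minimizing pair without $0$, contrary to the choice in 2). ∎

**C)** We turn to finiteness. Call $W\subset X$ *closed* in a tree $T$ if no arc of $T$ goes from $W$ to $X\setminus W$. Head blocks are closed. The *components* of $W$ are those of the forest that $T$ induces on $W$. If $W$ is closed, so is every union of its components. Write $d(Q)$ for the number of arcs of $T$ that enter a set $Q$ from outside.

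Suppose that $T$ has an improving arc, so that some closed set has negative weight. We select the arc in step 1) as follows.

> **Rule.** Among the closed sets of least weight, take an inclusion-minimal one, $W$. Among the largest components of $W$, take one, $Q$, with $d(Q)$ least. Select any improving arc that enters $Q$.

The *rank* of this choice is the triple $\big(c(W),\,|Q|,\,-d(Q)\big)$. Ranks are ordered lexicographically.

**LEMMA 2.** *Some improving arc enters $Q$. Let $a$ be any such arc, and let $T'=T-a+(i,j)$ with any $i\in H_a$ and $j\notin H_a$. If $T'$ has an improving arc, every choice $W',Q'$ made for $T'$ by the Rule has greater rank than $W,Q$.*

*Proof.* The set $W\setminus Q$ is closed, so $c(Q)<0$ by the minimality of $W$. Deleting $Q$ from $T$ leaves subtrees, each attached by a single arc, which enters $Q$. Their weights add up to $-c(Q)>0$. One of them thus has positive weight, and its attaching arc is improving.

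Write $a=(h,k)$. Then $k\in W$ and $h\notin W$, so $a$ leaves neither $W\cap W'$ nor $W\cup W'$. The other arcs of $T$ leave neither $W$ nor $W'$. Hence $W\cap W'$ and $W\cup W'$ are closed in $T$, and
$$c(W')=c(W\cap W')+c(W\cup W')-c(W)\ \ge\ c(W\cap W')\ \ge\ c(W).$$

If $c(W')=c(W)$, the minimality of $W$ gives $W\subset W'$. As $Q$ is still connected in $T'$, it lies in a component of $W'$, so $|Q'|\ge|Q|$.

If also $|Q'|=|Q|$, then $Q$ is itself a largest component of $W'$. It has lost the entering arc $a$ and has gained none, because $j\notin H_a\supset Q$. So at most $d(Q)-1$ arcs of $T'$ enter $Q'$. ∎

**THEOREM.** *Let the $q_{ij}$ be finite and $Z^0$ nonempty. Start from any TAB, and select the arc in step 1) by the Rule. Whatever choices are made in step 2), the algorithm stops at a TAB with no improving arc, whose potential maximizes $L$ on $Z^0$. It makes at most $Nn(n+1)/2$ exchanges, where $N$ is the number of distinct negative weights of subsets of $X$.*

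*Proof.* By Lemmas 1 and 2 the algorithm can proceed as long as an improving arc exists, and the ranks of its successive choices strictly increase. The weight $c(W)$ has at most $N$ possible values. The positive integers $|Q|$ and $d(Q)$ have sum at most $n+1$, which allows $n(n+1)/2$ pairs. The algorithm therefore stops within the stated bound, and Proposition 2 applies to its last tree. ∎

**REMARKS.**

1) The Theorem covers the case that [1] settles by perturbation. If no sequence of steps can leave the current vertex, the Rule leads, at that same vertex, to a tree that certifies its optimality.

2) If the $c_i$ are integers, then $N\le\sum_{i=1}^n|c_i|$.

**CONCLUDING REMARK.** As in [1], it is not asserted that every selection of improving arcs avoids cycling. The Rule is one selection that does. Its bound may be exponential in $n$ for real coefficients; more elaborate dual network simplex rules achieve polynomial bounds [9].
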